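# Cone complementarity problems with generically finite solution sets: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a proper cone in $R^n$, $n\ge3$. We show that if $K$ is semialgebraic, or has a positively curved boundary of class $C^{n,1}$, then for almost every linear transformation $L$ the linear complementarity problem over $K$ has finitely many solutions for *every* $q$. The solutions then obey a local Hölder bound with exponent $1/n$. The smoothness assumption is sharp: arbitrarily close to the Lorentz cone there are positively curved cones, of class $C^{n,\alpha}$ for all $\alpha<1$, on which every $L$ in a nonempty open set has an infinite solution set. On a residual set of cones, finiteness fails for every $L$ whose symmetric part has at least three negative eigenvalues.

*Keywords:* Linear complementarity problem; Finite solution set; Generic projection; Sard's theorem; Hölder error bound

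## 1. Introduction

Let $V=R^n$, $n\ge3$, and let $K\subseteq V$ be a proper (closed, convex, pointed and solid) cone with dual $K^*$. For a linear transformation $L:V\to V$ and $q\in V$, the problem LCP$(L,q)$ asks for $x\in K$ with $Lx+q\in K^*$ and $\langle x,Lx+q\rangle=0$. We say that $L$ has the *finiteness property* if the solution set SOL$(L,q)$ is finite, possibly empty, for every $q\in V$.

Murty [11] proved that on $R^n_+$ this property holds exactly when all principal minors of $L$ are nonzero. In particular, it holds for almost every $L$. Gowda and Song [6] extended this nondegeneracy condition to the semidefinite cone and found it necessary but not sufficient. On an arbitrary closed convex cone, Malik and Mohan [8] showed that finiteness is equivalent to nondegeneracy together with a local star-likeness of all solution sets. The latter is a condition on the solutions themselves, so it leaves open whether finiteness is the rule or the exception.

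The usual genericity theorems, such as those in [5,10], do not decide this, because they discard exceptional values of the parameter, which here is $q$. Tougeron's theorem on the finiteness of general smooth maps [14] does not apply either, because it uses arbitrary smooth perturbations while our cone is fixed. For semialgebraic cones, finiteness for almost every $L$ follows from the existence of good projection directions [4]. That argument gives no error bound, and the general error bounds for polynomial systems [7] have exponents that are exponentially small in the dimension.

In this article we show that the answer depends on the smoothness of the cone, and we determine the threshold for positively curved cones.

- If $K$ is positively curved and of class $C^{n,1}$, almost every $L$ has the finiteness property, with a Hölder bound of exponent $1/n$ at every $q$. The same holds on every semialgebraic cone, whatever its degree (Theorem 1).
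- Replacing the Lipschitz condition on the $n$th derivatives by any weaker modulus of continuity allows finiteness to fail on an open set of nondegenerate transformations (Theorem 2). The exponent $1/n$ is optimal on the Lorentz cone, and an example in $R^3$ shows that the curvature assumption cannot be dropped.
- For most cones in the sense of Baire category, finiteness forces $L+L^T$ to have at most two negative eigenvalues (Theorem 3).

The closest earlier work in method is Mather's theory of generic projections of $C^\infty$ manifolds [9]; see [2] for the algebraic theory. We borrow his use of Sard's theorem and his observation that linear perturbations generate a module. The $C^\infty$ case of our Lemma 2 is contained in his results. What we add is an exact count of derivatives, and an argument along arcs that handles all coranks and singular semialgebraic sets. Theorem 2 plays the role that Whitney's example [15] plays for Sard's theorem. Theorem 3 is in the spirit of Zamfirescu's theorem on normals to typical convex surfaces [16].

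We write
$$\Gamma:=\{(x,y)\in K\times K^*:\langle x,y\rangle=0\},\qquad \pi_L(x,y):=y-Lx .$$
Thus SOL$(L,q)$ is in bijection with $\Gamma\cap\pi_L^{-1}(q)$. By the Moreau decomposition, $(x,y)\mapsto x-y$ is a norm preserving bi-Lipschitz map of $\Gamma$ onto $V$. The transformation $L$ has the $\mathbf{R_0}$-property if SOL$(L,0)=\{0\}$. It is *nondegenerate* [8] if, for each face $F$ of $K$, the conditions $x\in\operatorname{span}F$ and $Lx\in\operatorname{span}(K^*\cap F^\perp)$ imply $x=0$.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A map is of class $C^{k,\omega}$ if its $k$th derivatives locally have modulus of continuity $O(\omega)$. For $\omega(h)=h^\alpha$ we write $C^{k,\alpha}$.

**Definition 1.** Let $\Sigma$ be the set of unit vectors in $\partial K$. The cone $K$ is *of class* $C^{k,\omega}$ (or $C^k$) if $\Sigma$ is a submanifold of that class. It is *positively curved* if it is of class $C^2$ and the inward unit normal $\nu:\Sigma\to V$ of $K$ is an immersion.

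The second condition says that a compact cross-section of $K$ has positive Gauss curvature. The nontrivial faces of such a cone are rays, and
$$\Gamma\subseteq(V\times\{0\})\cup(\{0\}\times V)\cup M,\tag{1}$$
where $M$ is the image of
$$(\sigma,s,t)\mapsto(s\sigma,t\nu(\sigma)),\qquad \sigma\in\Sigma,\ (s,t)\in R^2\setminus\{0\}.\tag{2}$$
The map (2) is a proper immersion of an $n$-manifold into $(V\times V)\setminus\{0\}$. It has one derivative fewer than $\Sigma$.

**Proposition 1.** (i) *Almost every $L$ has the $\mathbf{R_0}$-property. For such $L$ there is $c>0$ with $|\pi_L(z)|\ge c|z|$ on $\Gamma$.*

(ii) *If $K$ is positively curved, the nondegenerate transformations form an open set of full measure.*

**Proof.** The unit vectors of $\Gamma$ form a Lipschitz image of the $(n-1)$-sphere. If $x_i\ne0$, the equation $Lx=y$ determines the $i$th column of $L$ from $(x,y)$ and the other columns. So the transformations without the $\mathbf{R_0}$-property lie in countably many Lipschitz images of subsets of $R^{n^2-1}$. The inequality follows from compactness and homogeneity.

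In (ii), $L$ is nondegenerate exactly when it is invertible and its graph misses $M$. This is an open condition, and the same count applies to $M$. □

## 2. Fibres of almost every linear projection

Throughout this section $m\ge2$. For a real $m\times d$ matrix $A$, define $p_A:R^m\times R^d\to R^m$ by $p_A(w,w')=w+Aw'$.

**Definition 2.** A map $f$ has *order at most $k$* at $u$ if, for some $c>0$, we have $|f(u')-f(u)|\ge c|u'-u|^k$ for all $u'$ in its domain near $u$.

We use curve selection, semialgebraic choice and analytic cell decomposition [3,4], the classical Sard theorem, and the following two results.

(P) *If $h$ is a bounded semialgebraic function on $U\times(0,1)$, with $U$ open and nonempty, then there are a nonempty open $U'\subseteq U$ and an integer $N\geq1$ such that $h(A,t^N)$, $t>0$, extends analytically across $U'\times\{0\}$.* This is the Puiseux theorem with parameters [12].

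(S) *If a map from an open subset of $R^m$ to $R^j$, $j\le m$, is of class $C^{m-j,1}$, then for almost every value it has a surjective derivative at every preimage.* For $j<m$ this is due to Bates [1]. For $j=m$ it follows from Rademacher's theorem and the area formula.

The exceptional sets to which we apply Fubini's theorem are continuous images of Borel sets, and hence are measurable.

**Lemma 1.** *Let $T$ be a free $R[[t]]$-module of rank at most $m$ and let $D:T\to R[[t]]^m$ be $R[[t]]$-linear. If $Dv=O(t^k)$ for some $v\in T\setminus tT$, then there is a row vector $\lambda(t)$ with $\lambda(0)\ne0$ and $\lambda D=O(t^k)$.*

**Proof.** Extend $v$ to a basis of $T$. There are at most $m-1$ other basis vectors, so some nonzero row annihilates their images. Divide this row by the largest possible power of $t$. □

**Proposition 2.** *Let $X\subseteq R^m\times R^d$ be semialgebraic of dimension at most $m$. For almost every $A$, the map $p_A|_X$ has order at most $m+1$ at every point.*

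**Proof.** The set of exceptional $A$ is semialgebraic. Suppose that it has interior points. For exceptional $A$ and $0<\varepsilon<1$, choose $z_0(A)$ and $z(A,\varepsilon)$ in $X$ semialgebraically, with
$$0<|z-z_0|<\varepsilon,\qquad |p_A(z-z_0)|\le\varepsilon|z-z_0|^{m+1}.$$
By (P), on a smaller open set of $A$ the maps $z_0(A)$ and $\zeta(A,t):=z(A,t^N)$ are analytic, and $\gamma:=\zeta-z_0$ vanishes at $t=0$ to a constant order $e\geq1$. Then
$$p_A\gamma=O(t^{e(m+1)+1}).\tag{3}$$
The leading coefficient of $\gamma$ lies in $\ker p_A$. Hence one of the last $d$ coordinates of $\gamma$, say $\ell(t)$, has order exactly $e$.

Since $\dim X\le m$, the Jacobian of $\zeta$ has rank at most $m$. Fix $A$. Let $T$ consist of the vectors in $R[[t]]^{m+d}$ that are combinations of the partial derivatives of $\zeta$ with Laurent series coefficients. This module is free of rank at most $m$. It contains $v=t^{1-e}\partial_t\zeta$, where $v(0)\ne0$ and $p_Av=O(t^{em+1})$. Lemma 1 gives $\lambda$ with $\lambda(0)\ne0$ and $\lambda p_A=O(t^{em+1})$ on $T$.

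Given $b\in R^m$, differentiate (3) in the direction of the matrix that has $b$ in the column corresponding to $\ell$ and zeros elsewhere. Applying $\lambda$, we obtain
$$\ell(t)\,\lambda(t)b\equiv\lambda(t)\,p_A\dot z_0\pmod{t^{em+1}},$$
where $\dot z_0$ does not depend on $t$. Thus the space $\{\lambda b \bmod t^{em+1}:b\in R^m\}$ is closed under multiplication by $\ell$. It contains an element of order $0$, and hence elements of orders $0,e,\dots,me$. This is impossible, since its dimension is at most $m$. □

For the rest of this section, $U\subseteq R^m$ is open, $\Phi=(f_0,g):U\to R^m\times R^d$ is an immersion of class $C^{m,1}$, and $f_A:=f_0+Ag$. Note that $Dg$ is injective on $\ker Df_A$.

**Lemma 2.** *For almost every $A$, the map $f_A$ has order at most $m+1$ at every point where $Df_A$ has rank at least $m-1$.*

**Proof.** Write $f=f_A=(f^1,\dots,f^m)$. After permuting components, it suffices to work on the open set of pairs $(A,u)$ where $df^1,\dots,df^{m-1}$ are independent. Let $\xi\ne0$ be the vector field formed by the signed maximal minors of their Jacobian. These $m-1$ functions are constant on the integral curve $c(\tau)$ of $\xi$ with $c(0)=u$. Put
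$$\psi_k(A,u):=(f^m\circ c)^{(k)}(0)=(\xi^kf^m)(u),\qquad\Psi_j:=(\psi_1,\dots,\psi_j).$$
The map $\Psi_j$ is polynomial in $A$ and in the $j$-jet of $\Phi$ at $u$. We prove the following by induction on $j\le m$.

$(*_j)$ *For almost every $A$, the map $\Psi_j(A,\cdot)$ has a surjective derivative at each of its zeros.*

Let $A$ satisfy $(*_{j-1})$, which is void for $j=1$, and let $\Psi_j(A,u)=0$. We claim that $\partial_A\Psi_j$ is surjective at $(A,u)$. The claim and the hypothesis at $u$ involve only the $j$-jet of $\Phi$, so while proving the claim we may take $\Phi$ to be a polynomial.

Choose a row $\lambda(\tau)$ with last entry $1$ such that $\lambda(\tau)Df(c(\tau))$ vanishes on a fixed hyperplane transversal to $\xi(u)$. On $\xi$ it takes the value $(f^m\circ c)'(\tau)=O(\tau^j)$. Hence
$$\lambda(\tau)Df(c(\tau))=O(\tau^j).\tag{4}$$
A variation $\dot f$ of $f$ changes the curve by some $\dot c=O(\tau)$. It changes $f\circ c-f(u)$ by $\dot f\circ c-\dot f(u)+Df(c)\dot c$, and only the last entry of this vector can be nonzero. Applying $\lambda$ and using (4), we see that the variation of $\Psi_j$ consists of the derivatives of orders $1,\dots,j$ at $0$ of
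$$\lambda(\tau)\big(\dot f(c(\tau))-\dot f(u)\big).\tag{5}$$

Moving $u$ in the direction $v$ amounts to taking $\dot f=Df\,v$. Then (5) equals $-\lambda(\tau)Df(u)v+O(\tau^j)$. By $(*_{j-1})$, and since the last entry of $\lambda$ is $1$, the functions $\lambda(\tau)b$, $b\in R^m$, therefore span $R[\tau]/(\tau^j)$.

Since $Df(u)\xi=0$, some $g^l(c(\tau))-g^l(u)$ has a simple zero at $0$. The variations $\dot f=g^lb$ come from variations of $A$, and by (5) they produce every variation of $\Psi_j$. This proves the claim.

Near such a point, split the entries of $A$ as $(A_1,A')$ with $A_1\in R^j$ and $\partial_{A_1}\Psi_j$ invertible. The implicit function theorem, applied in the variables $A$ and the $j$-jet, gives
$$\Psi_j(A,u)=E(A,u)\big(A_1-a(A',u)\big),$$
where $E$ is continuous and invertible and $a$ is of class $C^{m-j,1}$. Apply (S) to $a(A',\cdot)$ for each $A'$. Fubini's theorem and a countable cover give $(*_j)$.

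Now let $A$ satisfy $(*_m)$. If $\Psi_m(A,u)\ne0$, then $f^m\circ c$ has order at most $m$ at $0$. Otherwise $D_u\Psi_m$ is invertible, so $D_u\Psi_m\,\xi\neq0$. The first $m-1$ entries of this vector are $\psi_2,\dots,\psi_m$, which vanish. Hence $(f^m\circ c)^{(m)}(\tau)=\kappa\tau+o(\tau)$ with $\kappa\ne0$.

In both cases $f^m\circ c$ has order at most $m+1$ at $0$. Every $u'$ near $u$ lies within $O(|f(u')-f(u)|)$ of the curve $c$, and the lemma follows. □

**Lemma 3.** *For almost every $A$, the map $f_A$ has order at most $m-1$ at every point where $Df_A$ has rank at most $m-2$.*

**Proof.** *Step 1: flat jets.* Let $1\le j\le m-1$. Let $\mathcal R_j$ be the algebra of polynomials in $h\in R^m$ truncated above degree $j$, and let $J_j\subset\mathcal R_j^m$ consist of the vectors without constant term. Define
$$B_j:=\{P\in J_j:\operatorname{rank}DP(0)\le m-2,\ \liminf_{h\to0}|P(h)|/|h|^j=0\}.$$
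Truncation maps $B_j$ into $B_{j-1}$. By curve selection, for each $P\in B_j$ there are $e\ge1$ and a polynomial arc $\gamma(t)$, of order exactly $e$ and degree at most $ej$, with
$$P(\gamma(t))=O(t^{ej+1}).\tag{6}$$
For fixed $e$ this condition is semialgebraic. We can therefore partition $B_1,B_2,\dots$ successively into countably many semialgebraic analytic manifolds, called strata, with the following properties. On each stratum, $e$ and the corank $r\ge2$ of $DP(0)$ are constant and $\gamma$ depends analytically on $P$. Moreover, truncation maps each stratum into a stratum.

Let $P$ lie in a stratum $W\subseteq B_j$. Differentiating (6) in $t$ and using Lemma 1, we find $\lambda$ with
$$\lambda(0)\ne0,\qquad\lambda\,DP(\gamma)=O(t^{e(j-1)+1}).\tag{7}$$
Consider the $\mathcal R_j$-module
$$\mathcal N:=\{Q\in J_j:\ DQ(0)\ker DP(0)\subseteq\operatorname{im}DP(0),\ \ \lambda\,Q(\gamma)=O(t^{ej+1})\}.$$
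By (6) and (7), it contains all $P^ib$ with $b\in R^m$ and all $h_k\partial_iP$. It also contains the tangent space $T_PW$. Indeed, the rank is constant on $W$, and differentiating (6) along $W$ gives $\dot P(\gamma)+DP(\gamma)\dot\gamma=O(t^{ej+1})$ with $\dot\gamma=O(t^e)$.

The first condition defining $\mathcal N$ imposes $r^2$ independent equations on $DQ(0)$. Choose a linear form $\ell$ with $\ell(\gamma)$ of order $e$, and $b$ with $\lambda(0)b\ne0$. No nontrivial combination of $\ell^2b,\dots,\ell^jb$ satisfies the second condition. Thus
$$\dim J_j/\mathcal N\ge r^2+j-1\ge j+3.\tag{8}$$

*Step 2: a rank inequality.* Let $\mathcal J_j(A,u)\in J_j$ be the Taylor polynomial of $f_A(u+h)-f_A(u)$. This map is of class $C^{m-j}$. When $P=\mathcal J_j(A,u)\in W$, let $\rho_j$ and $\tilde\rho_j$ be the ranks, modulo $T_PW$, of $\partial_u\mathcal J_j$ and of the full derivative of $\mathcal J_j$. We claim that
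$$\tilde\rho_j=\rho_j\quad\Longrightarrow\quad\rho_j\ge j+3.\tag{9}$$

Let $\mathcal E\subseteq\mathcal R_j^m$ be the real span of $\mathcal N$, the constant vectors, and the $j$-jets at $u$ of the maps $\partial_if_A$. Let $G^l$ be the $j$-jet of $g^l(u+h)-g^l(u)$. The vectors $G^lb$ are $A$-derivatives of $\mathcal J_j$, so they lie in $\mathcal E$ if $\tilde\rho_j=\rho_j$.

Multiplying the jet of $\partial_if_A$ by $h_k$ gives $h_k\partial_iP\in\mathcal N$. Hence $\mathcal E$ is closed under multiplication by every $G^l$ and every $P^i$. These elements generate $\mathcal R_j$, because $\Phi$ is an immersion. As $\mathcal E$ contains the constants, $\mathcal E=\mathcal R_j^m$. Thus $\partial_u\mathcal J_j$ maps onto $J_j/\mathcal N$, and (9) follows from (8).

*Step 3: Sard's theorem.* Fix $W$ and $k\ge j+1$. We show that the points $(A,u)$ with $\rho_j<\tilde\rho_j=k$ project to a null set of matrices.

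Near such a point, choose $k$ local equations of $W$ whose compositions with $\mathcal J_j$ have independent differentials. They define a $C^{m-j}$ manifold $Z$ of dimension $md+m-k$ that locally contains $\mathcal J_j^{-1}(W)$. The points with $\rho_j<k$ are critical for the projection $Z\to R^{md}$, $(A,u)\mapsto A$. Since $m-j\ge\max(1,m-k+1)$, Sard's theorem applies.

Discard these countably many null sets, and suppose that $\mathcal J_{m-1}(A,u)\in B_{m-1}$ for a remaining $A$. Variations of $A$ induce every linear map from the kernel of $Df_A(u)$ to its cokernel, so $\tilde\rho_1\ge4$. Hence $\rho_1=\tilde\rho_1\ge4$.

If $\rho_{j-1}\ge j+2$, then truncation gives $\tilde\rho_j\ge\rho_j\ge j+2$. So $\tilde\rho_j=\rho_j$, and $\rho_j\ge j+3$ by (9). We reach $\rho_{m-1}\ge m+2$, although $u$ has only $m$ coordinates. Therefore $\mathcal J_{m-1}(A,u)\notin B_{m-1}$ for all $u$, and Taylor's formula finishes the proof. □

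Together, Lemmas 2 and 3 give the following.

**Proposition 3.** *If $\Phi:U\to R^m\times R^d$ is an immersion of class $C^{m,1}$ on an open set $U\subseteq R^m$, then for almost every $A$ the map $p_A\circ\Phi$ has order at most $m+1$ at every point.*

## 3. Finiteness of the solution set for almost every transformation

**Theorem 1.** *Let $K\subseteq R^n$ be a proper cone that is either semialgebraic, or positively curved and of class $C^{n,1}$. Then almost every $L$ has the following properties.*

(i) *SOL$(L,q)$ is finite for every $q\in V$.*

(ii) *For every $q\in V$ there is $c>0$ such that, for all $q'$ near $q$,*
$$\mathrm{SOL}(L,q')\subseteq\mathrm{SOL}(L,q)+\{v:|v|\le c\,|q'-q|^{1/n}\}.$$

**Proof.** By Proposition 1, we may assume that $L$ is invertible and has the $\mathbf{R_0}$-property. Then $\pi_L|_\Gamma$ is proper, so both assertions follow if it has order at most $n$ at every point.

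This is clear at the origin. It is also clear for the restrictions of $\pi_L$ to the two subspaces in (1). Let $X=\Gamma$ in the semialgebraic case and $X=M$ in the curved case. It remains to treat $\pi_L|_X$ at points $z_0$ with $\pi_L(z_0)\ne0$.

Fix an index $i$, a sign, and the $i$th row $L_i$ of $L$. Consider the slice
$$X':=\{(x,y)\in X:y_i-L_ix=\pm1\}.$$
In the semialgebraic case, $\dim X'\le n-1$, because $X$ is a cone of dimension $n$. In the curved case, $y_i-L_ix$ is linear in the parameters $(s,t)$ of (2), so $\pm1$ is a regular value. Then $X'$ is the image of a proper $C^{n-1,1}$ immersion of an $(n-1)$-manifold.

On $X'$ the coordinate $y_i$ is determined by $x$ and may be dropped. The other $n-1$ components of $\pi_L$ form the map $p_A$, where $-A$ consists of the other rows of $L$. Apply Proposition 2, or Proposition 3 in countably many charts, with $m=n-1$. By Fubini's theorem, for almost every $L$ the map $\pi_L$ has order at most $n$ everywhere on each of its $2n$ slices.

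Now choose $i$ with $\pi_L(z_0)_i\ne0$. For $z\in X$ near $z_0$, put $r(z)=|\pi_L(z)_i|$ and $\hat z=z/r(z)\in X'$. Both $|r(z)-r(z_0)|$ and $|\pi_L(\hat z-\hat z_0)|$ are $O(|\pi_L(z-z_0)|)$. Hence $|z-z_0|=O(|\pi_L(z-z_0)|^{1/n})$. □

The semialgebraic case includes all polyhedral and symmetric cones. For the semidefinite cone of order $k$, the dimension is $n=k(k+1)/2$.

## 4. Cones on which finiteness is not generic

Let $e_0,\dots,e_{n-1}$ be the standard basis of $V$. Let $J$ interchange the first and last coordinates and change the sign of the others, and put $[x,x']:=\langle Jx,x'\rangle$. We take the Lorentz cone in the rotated form
$$\Lambda:=\operatorname{cl}\{s(1,\xi,a):s\ge0,\ \xi\in R^{n-2},\ a\ge|\xi|^2/2\}.$$
Its boundary lies in the quadric $[x,x]=0$. The next two lemmas produce a solution of multiplicity $n$ over $\Lambda$ that survives perturbations of $L$.

**Lemma 4.** *There is an invertible $C:V\to V$ such that $Ce_0$ is a multiple of $e_1$ and $[Ce_1,e_0]\ne0$, with the following properties. Put $R(z):=(I-zC)^{-1}$ and $x(z):=R(z)e_0$. Then*

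(i) *$[x(z),x(z)]$ vanishes at $0$ to order exactly $n$;*

(ii) *the functions $[x(z),R(z)v]$, $v\in V$, span $R[z]/(z^{n-1})$.*

**Proof.** We first work in a space with basis $u_0,\dots,u_{n-1}$, where $C$ is the cyclic shift $u_k\mapsto u_{k+1}$. Then $x(z)=R(z)u_0=\sum_k z^ku_k/(1-z^n)$. A symmetric bilinear form on this space is encoded by the polynomial $G(z,w)=\sum[u_i,u_k]z^iw^k$.

Suppose that $G(z,z)=O(z^n)$. The identity $(z-w)R(z)R(w)=zR(z)-wR(w)$ gives, for small fixed $w\ne0$,
$$[x(z),R(z)x(w)]\equiv\frac{w}{1-w^n}\cdot\frac{G(z,w)}{w-z}\pmod{z^n}.$$
So (ii) holds if the coefficients of $1,z,\dots,z^{n-2}$ in $G(z,w)/(w-z)$ are linearly independent functions of $w$. This is the case for
$$G_1=zw^{n-1}+wz^{n-1}+(w-z)^2+(w-z)(w^{n-2}-z^{n-2}).$$
Indeed, for $n=3$ the coefficients are $2w$ and $w-2$. For $n\ge4$ they are $w+w^{n-2}$, $w^{n-2}-1$, the powers $w^k$ with $2\le k\le n-3$, and $w-1$. Also $G_1(z,z)=2z^n$.

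To obtain the right signature, let $\xi(z)=(z,z^3,z^4,\dots,z^{n-1})$, with $\xi(z)=z$ if $n=3$. Let $h(z)$ be $|\xi(z)|^2/2$ truncated above degree $n-1$, and put
$$G_0=h(z)+h(w)-\langle\xi(z),\xi(w)\rangle.$$
Then $G_0(z,z)=O(z^n)$. The form $G_0$ has signature $(1,n-1)$, since $1$, $h$ and the entries of $\xi$ are a basis of the polynomials of degree less than $n$. For all small $\varepsilon\neq0$, the form $G=G_0+\varepsilon G_1$ has this signature and satisfies (i) and (ii).

From $G(z,z)=O(z^3)$ we get $[u_0,u_0]=[u_0,u_1]=0$ and $2[u_2,u_0]=-[u_1,u_1]$, and the last number is close to $1$. By Witt's theorem, some isometry onto $V$ sends $u_0$ to $e_0$ and $u_1$ to a multiple of $e_1$. Transport $C$ by this isometry. □

For a function $\varphi$ of one variable and $\eta\in R^{n-3}$, put
$$X=s\big(1,\tau,\eta,a+\tfrac12|\eta|^2\big),\qquad Y=t\big(\tau b-a+\tfrac12|\eta|^2,-b,-\eta,1\big),\tag{10}$$
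where $a=\varphi(\tau)$ and $b=\varphi'(\tau)$. Suppose that the section $x_0=1$ of $K$ is, near $e_0$, the epigraph of $\varphi(\tau)+|\eta|^2/2$. Then $(X,Y)\in\Gamma$ for small $(\tau,\eta)$ and $s,t>0$. The cone $\Lambda$ corresponds to $\varphi_0(\tau)=\tau^2/2$.

**Lemma 5.** *There are $L_0$, $q_0$ and an analytic function $H(L,q,\tau,a)$ near $(L_0,q_0,0,0)$ such that the function*
$$r(\tau):=\varphi'(\tau)-H(L,q,\tau,\varphi(\tau))$$
*has the following properties.*

(i) *If $r(\tau)=0$, then $Y=LX+q$ for some $\eta$ near $0$ and $s,t$ near $1$.*

(ii) *For $\varphi=\varphi_0$ and $L=L_0$, the function $r$ vanishes at $0$ to order exactly $n$ when $q=q_0$, and $q\mapsto(r,r',\dots,r^{(n-2)})(0)$ is a submersion at $q_0$.*

**Proof.** Let $L_0=J(I+C^{-1})$ and $q_0=-JC^{-1}e_0$. Regard $a$ and $b$ in (10) as independent variables. Then $Y-L_0X=q_0$ at $\tau=a=b=0$, $\eta=0$, $s=t=1$. At this point, the derivatives of $CJ(Y-L_0X)$ with respect to $t,s,\eta,b$ are
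$$Ce_0,\qquad-Ce_0-e_0,\qquad-e_2,\dots,-e_{n-2},\qquad Ce_1.$$
By Lemma 4 they form a basis. So the equation $Y-LX=q$ determines $(t,s,\eta,b)$ analytically from $(L,q,\tau,a)$. Let $H$ be the component $b$. This gives (i), and also $\partial_qH\ne0$.

For $\varphi=\varphi_0$ we have $JY=(1+z)X$, where $z=t/s-1$. The equation $Y-L_0X=q$ then reads $X=X(z,q):=-R(z)CJq$. The solutions near $e_0$ are therefore also described by
$$\sigma(z,q):=[X(z,q),X(z,q)]=0.$$
The ratio $\tau=X_1(z,q)/X_0(z,q)$ has nonzero $z$-derivative at $(0,q_0)$, so $(z,q)\mapsto(\tau,q)$ is a change of coordinates.

The functions $r$ and $\sigma$ have the same zero set and nonzero differentials, so they differ by a nonvanishing analytic factor. Since $\partial_z\sigma(z,q_0)=O(z^{n-1})$, neither this factor nor the change of coordinates affects the submersion property. Now (ii) follows from Lemma 4. □

**Theorem 2.** *Let $n\ge3$, and let $\omega$ be a modulus with $\omega(h)/h\to\infty$ as $h\to0$. There are positively curved proper cones $K_\varepsilon\subseteq R^n$ of class $C^{n,\omega}$, converging to $\Lambda$ in that class as $\varepsilon\downarrow0$, and a nonempty open set $\mathcal U$ of transformations, such that no $L\in\mathcal U$ has the finiteness property on any $K_\varepsilon$.*

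**Proof.** *Step 1: the cones.* Let $\Theta$ be a $C^\infty$ function of period $1$ with $\Theta(v)=v^{n+1}$ near $0$. Then $\Theta^{(n)}$ has a simple zero at $0$, and $\Theta'$ takes both signs on $(0,1)$. Put $b_i=2^{-i}\omega(1/N_i)$, where the integers $N_i$ grow so fast that
$$\frac{N_{i+1}}{N_i}\to\infty,\qquad\sum_{l>i}b_l=o(b_i),\qquad1+\sum_{l<i}b_lN_l=o(b_iN_i).\tag{11}$$
The last condition can be met because $\omega(h)/h\to\infty$. Define
$$d(\tau):=\sum_ib_iN_i^{-n}\Theta(N_i\tau).$$
Since $\omega$ is increasing and concave, $b_i\min(1,N_ih)\le2^{-i}\omega(h)$. Hence $d$ is of class $C^{n,\omega}$.

Let $\beta$ be a smooth compactly supported function of $\xi=(\tau,\eta)$ that equals $1$ on the unit ball. Define $K_\varepsilon$ like $\Lambda$, with $|\xi|^2/2+\varepsilon\beta(\xi)d(\tau)$ in place of $|\xi|^2/2$. For small $\varepsilon$ this function has a positive definite Hessian, so $K_\varepsilon$ has the stated regularity and curvature. Near $e_0$ it corresponds to $\varphi=\varphi_0+\varepsilon d$.

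*Step 2: zeros of high order.* For $k\leq n-1$, the derivative $r^{(k)}$ equals $\varphi^{(k+1)}$ minus an analytic function of $L,q,\tau,\varphi,\dots,\varphi^{(k)}$. By Lemma 5(ii), on a suitable hyperplane through $q_0$ the equations $r(\tau)=\dots=r^{(n-2)}(\tau)=0$ have a locally unique analytic solution
$$q=Q\big(L,\tau,\varphi(\tau),\dots,\varphi^{(n-1)}(\tau)\big).$$
Let $\psi(\tau)$ be the value of $r^{(n-1)}(\tau)$ for this $q$. Then $\psi=\varphi^{(n)}-\rho$, where $\rho$ is a $C^1$ function of $\tau$.

For $(\varphi_0,L_0)$ we have $\psi(0)=0$. Differentiating the defining equations shows that $dQ/d\tau=0$ at $0$, so $\psi'(0)=r^{(n)}(0)\ne0$. We can therefore fix a small $\delta>0$ and an open neighbourhood $\mathcal U$ of $L_0$ with the following property: for $L\in\mathcal U$ and small $\varepsilon\ge0$, the function $\psi$ is defined on $[-2\delta,2\delta]$ and $\psi(-\delta)\psi(\delta)<0$.

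*Step 3: the choice of $q$.* Fix $L\in\mathcal U$ and a small $\varepsilon>0$. With the corresponding $\rho$, the functions
$$\psi_i(\tau):=\varepsilon\sum_{l\le i}b_l\Theta^{(n)}(N_l\tau)-\rho(\tau)$$
converge uniformly to $\psi$. So $\psi_i$ has a zero in $[-\delta,\delta]$ for all large $i$.

Starting from a large index, we choose zeros $\tau_i$ of $\psi_i$ recursively. Given $\tau_{i-1}$, take an integer $k_i$ with $|k_i-N_i\tau_{i-1}|\le1$. By (11), the Lipschitz constant of $\psi_{i-1}$ is $o(b_iN_i)$. Therefore
$$\psi_i\big((k_i+v)/N_i\big)=\varepsilon b_i\big(\Theta^{(n)}(v)+o(1)\big)\qquad(|v|\le1),$$
with an error bound that does not depend on $\tau_{i-1}$. Thus $\psi_i$ has a zero $\tau_i=(k_i+o(1))/N_i$, and $|\tau_i-\tau_{i-1}|\le2/N_i$.

If the starting index is large enough, the $\tau_i$ stay in $[-3\delta/2,3\delta/2]$ and converge to a point $\tau_*$ with
$$\psi(\tau_*)=0,\qquad N_i\tau_*-k_i\to0.\tag{12}$$
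Let $q$ be the value of $Q$ at $\tau_*$.

*Step 4: infinitely many solutions.* For this $q$, the function $r$ and its first $n-1$ derivatives vanish at $\tau_*$, and $r^{(n-1)}-\varepsilon d^{(n)}$ is Lipschitz. By (11) and (12),
$$(\varepsilon b_i)^{-1}r^{(n-1)}(\tau_*+v/N_i)\to\Theta^{(n)}(v)$$
uniformly on $[0,1]$. Integrating $n-1$ times gives
$$N_i^{n-1}(\varepsilon b_i)^{-1}r(\tau_*+v/N_i)\to\Theta'(v).$$
Since $\Theta'$ takes both signs, $r$ has a zero in $(\tau_*,\tau_*+1/N_i)$ for every large $i$. By Lemma 5(i), these zeros give solutions of LCP$(L,q)$ on infinitely many different rays of $K_\varepsilon$. □

**Remark 1.** (i) If $\omega(h)=h\log(1/h)$ near $0$, then $K_\varepsilon$ is of class $C^{n,\alpha}$ for all $\alpha<1$. By Proposition 1(ii), an open dense subset of $\mathcal U$ consists of transformations that are nondegenerate on $K_\varepsilon$.

(ii) The exponent in Theorem 1 cannot be increased on $\Lambda$. Take $\varepsilon=0$ in Step 2. Each $L\in\mathcal U$ has some $q$ and $\tau_*$ with $r(\tau)=O(|\tau-\tau_*|^n)$. Then (10) gives solutions of LCP$(L,q')$, with $|q'-q|=O(|\tau-\tau_*|^n)$, whose distance from the solution at $\tau_*$ is comparable to $|\tau-\tau_*|$.

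The following example shows that smoothness without curvature is not enough.

**Example 1.** Let $n=3$ and $\ell_k=2^{-k^2}$. Let $\chi\ge0$ be a nonzero smooth function supported in $[0,1]$. Define $\varphi$ by
$$\varphi''(\tau)=\sum_{k\ge3}c_k\sum_{i\in Z}\chi\big(4^k(\tau/\ell_k-i)\big),$$
where $c_k>0$ decreases so fast that $\varphi\in C^\infty$ and $\sum_{l>k}c_l=o(4^{-k}c_k)$. Take a proper cone of class $C^\infty$ whose boundary contains $x(\tau)=(1,\tau,\varphi(\tau))$ for $-1\le\tau\le2$. The corresponding normals are $y(\tau)=(\tau\varphi'-\varphi,-\varphi',1)$. We show that finiteness fails for a set of $L$ of positive measure.

The set $E$ of $\tau_0\in[0,1]$ with $\operatorname{dist}(\tau_0/\ell_k,Z)\ge2^{-k}$ for all $k\ge3$ has measure at least $1/2$. For $\tau_0\in E$ and $\tau>\tau_0$, write the barycentre of $\varphi''$ on $[\tau_0,\tau]$ as $\tau_0+\theta(\tau)(\tau-\tau_0)$.

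Let $i\ell_k$ be the first multiple of $\ell_k$ after $\tau_0$. No bump of level less than $k$ meets $[\tau_0,(i+1)\ell_k]$. The single bump of level $k$ carries all but a fraction $o(1)$ of the mass there. Taking $\tau=(i+4^{-k})\ell_k$ and $\tau=(i+1)\ell_k$ shows that $\limsup\theta=1$ and $\liminf\theta\le1/2$ as $\tau\downarrow\tau_0$.

At a density point of $E$, choose $L$ with
$$\langle Lx,x\rangle=0,\qquad\langle Lx',x\rangle=3,\qquad\langle Lx,x'\rangle=-4.$$
For nearby $L$, the function $\langle Lx(\tau),x(\tau)\rangle$ has a simple zero $\tau_0(L)$, and $L\mapsto\tau_0(L)$ is a submersion. So $\tau_0=\tau_0(L)\in E$ for a set of $L$ of positive measure. Fix such an $L$.

The vector $p=x(\tau_0)+\theta(\tau)(\tau-\tau_0)x'(\tau_0)$ is orthogonal to $y(\tau_0)$ and $y(\tau)$. With $x$ and $x'$ evaluated at $\tau_0$,
$$\langle Lx(\tau),p\rangle=(\tau-\tau_0)\big(\langle Lx',x\rangle+\theta(\tau)\langle Lx,x'\rangle+o(1)\big).$$
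This expression has zeros $\tau\downarrow\tau_0$, and at these $Lx(\tau)=\alpha y(\tau)-\beta y(\tau_0)$ for some scalars $\alpha,\beta$. Pairing with $x'(\tau_0)$ shows that $\alpha\to+\infty$, and the last coordinate shows that $\alpha-\beta$ is bounded. Thus the points $x(\tau)/\beta$ give infinitely many solutions of LCP$(L,y(\tau_0))$.

Finally we drop all smoothness assumptions. The proper cones form a Baire space under the Hausdorff distance between their intersections with the unit ball. Put
$$\Delta(L,x,v):=\langle Lx,x\rangle\big(\langle Lx,x\rangle\langle Lv,v\rangle-\langle Lx,v\rangle\langle Lv,x\rangle\big).$$

**Theorem 3.** *For $n\ge3$ there is a residual set of proper cones $K\subseteq R^n$ on which every $L$ with the finiteness property satisfies the following.*

(i) *$\Delta(L,x,v)\ge0$ whenever $(x,y)\in\Gamma$, $y\ne0$ and $v\perp y$.*

(ii) *$L+L^T$ has at most two negative eigenvalues, counted with multiplicity.*

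**Proof.** Identify $\Gamma$ with $V$ by $z=x-y$. Then $\pi_L$ becomes a map $V\to V$ that depends continuously on $(K,L)$. Call $(K,L)$ *folded in* an open set $B\subseteq V\times V$ if there are disjoint closed balls $D_1,D_2\subseteq V$, corresponding to subsets of $\Gamma\cap B$, on each of which $\pi_L$ has nonzero Brouwer degree over a common point $q$. This is an open condition on $(K,L)$.

Let $B$ be an open ball and $\mathcal L$ a closed ball of transformations, both with rational data. Call $(B,\mathcal L)$ *admissible* if every orthogonal pair $(x,y)\in B$ has $y\ne0$ and admits $v\perp y$ with $\Delta(L,x,v)<0$ for all $L\in\mathcal L$.

Suppose that $(B,\mathcal L)$ is admissible and $(x,y)\in\Gamma\cap B$, and take such a $v$. Approximate $K$ by a polyhedral cone $K'$ generated by $x$, $x+\delta v$ and finitely many interior points of $K$, with $\delta>0$ small. Then $y$ exposes the two-dimensional face of $K'$ generated by $x$ and $x+\delta v$.

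Near $x-y$, the map $-\pi_L$ for $K'$ has two linear pieces. Their determinants are those of the compressions of $L$ to $\operatorname{span}\{x\}$ and $\operatorname{span}\{x,v\}$; compare [13]. These have opposite signs because $\Delta<0$. Hence $(K',L)$ is folded in $B$ for all $L\in\mathcal L$. By compactness of $\mathcal L$, the same holds for all cones near $K'$.

It follows that, outside a nowhere dense set of cones, $\Gamma\cap B\ne\emptyset$ implies that $(K,L)$ is folded in $B$ for all $L\in\mathcal L$. Discard these sets for all admissible pairs. Discard also the cones whose boundary lies in the zero set of a nonzero quadratic form. They form a closed set that contains no polyhedral cone, so this set is nowhere dense too.

Let $K$ be a remaining cone, and suppose that (i) fails at $(x,y)$. Each nonempty open $O\subseteq\Gamma$ close to $(x,y)$ contains a nonempty set $\Gamma\cap B$ with $(B,\mathcal L)$ admissible and $L\in\mathcal L$. So $O$ contains balls $D_1,D_2$ as above. Since $\pi_L(D_2)$ is a neighbourhood of $q$, some closed ball $D'\subseteq D_1$ satisfies $\pi_L(D')\subseteq\pi_L(D_2)$.

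Repeat the construction inside $D'$, and continue. If $z_*$ lies in all the nested balls $D'$, then $\pi_L(z_*)$ has a preimage in each of the pairwise disjoint balls $D_2$. So $L$ does not have the finiteness property, which proves (i).

For (ii), assume that $L+L^T\neq0$. Some $x\in\partial K$ has $\langle Lx,x\rangle\ne0$. Take $y\ne0$ with $(x,y)\in\Gamma$. By (i), $\langle Lv,v\rangle\ge0$ on $y^\perp\cap(Lx)^\perp$, which has codimension at most two. □

## An open problem

Theorems 2 and 3 produce infinite solution sets, but their proofs do not produce continua of solutions. We do not know whether, on every proper cone, almost every $L$ has totally disconnected solution sets for all $q$.
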